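\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Robust Tensor Train Recovery with the $\ell_1$ Loss:\\ Lower Bounds on Measurement Rank\\ for Any Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin and Zhu use an $\ell_1$ loss to recover an order-$N$ tensor of low tensor train (TT) rank from measurements with outliers. Their analysis rests on the $\ell_1/\ell_2$-restricted isometry property (RIP), which they verify for dense Gaussian measurement tensors with $d^N$ entries each. We ask whether the measurement tensors can instead have small TT rank $R$. For the $\ell_2/\ell_2$-RIP, $R=1$ suffices if the number of measurements is unrestricted. For the $\ell_1$ loss we prove lower bounds that hold for every real operator and every number of measurements.

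Let $r$ bound the TT ranks of the signal. First, we determine the optimal $\ell_1/\ell_2$ distortion exactly in the limit $d\to\infty$. It equals $(\omega_{rR}/\omega_R)^{N-1}$, where $\omega_k=\E\chi_k/\sqrt k$, and Gaussian tensor trains approach it. Second, for every $d\ge2$ and $r\ge4$, bounded distortion requires $R=\Omega(N/\log^9N)$, while $R=O(N)$ suffices. Third, for $r\ge2$ and with no isometry assumption, $\ell_1$ minimization fails under a fraction $O(e^{-N/(120R)}+R^3\log(Nd)/(Nd))$ of adversarially placed outliers. For fixed $r$ and $R$, this is tight up to the constant in the exponent and the logarithmic factor.
\end{abstract}

\section{Introduction}

Tensor recovery problems in signal processing and quantum tomography often involve both a large number of modes and some grossly wrong observations. A standard model is
\begin{equation}\label{eq:model}
y=\A(\X^\star)+s\in\R^m,\qquad \A(\X)=\big(\ip{\A_1}{\X},\dots,\ip{\A_m}{\X}\big),
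\end{equation}
where $\X^\star,\A_1,\dots,\A_m\in(\R^d)^{\otimes N}$ and $s$ is a sparse vector of arbitrary magnitude. The unknown is assumed to have a tensor train (TT) decomposition \cite{Ose},
\begin{equation}\label{eq:tt}
\X^\star(s_1,\dots,s_N)=X_1(s_1)X_2(s_2)\cdots X_N(s_N),\qquad X_i(s_i)\in\R^{r_{i-1}\times r_i},\quad r_0=r_N=1.
\end{equation}
Let $\T_r$ be the set of tensors that have such a decomposition with all $r_i\le r$. Qin and Zhu \cite{QZ} estimate $\X^\star$ by minimizing an $\ell_1$ loss under a rank constraint,
\begin{equation}\label{eq:l1}
\min_{\X\in\T_r}\ f(\X)=\tfrac1m\|\A(\X)-y\|_1 .
\end{equation}
Their convergence theorems assume that $f$ is sharp and that $\A$ has the $\ell_1/\ell_2$-restricted isometry property (RIP) at a multiple of the rank of $\X^\star$. At rank $r$, this property reads
\begin{equation}\label{eq:rip}
(\sqrt{2/\pi}-\delta)\|\X\|_F\le\tfrac1m\|\A(\X)\|_1\le(\sqrt{2/\pi}+\delta)\|\X\|_F\qquad\text{for all }\X\in\T_r .
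\end{equation}
They verify both assumptions for tensors $\A_k$ with independent Gaussian entries.

To reach very large orders, the factorized subgradient method of \cite{QZ} stores only the $O(Ndr^2)$ entries of the factors. A single Gaussian measurement tensor, however, still has $d^N$ entries. The natural remedy is to take $\A_k\in\T_R$ for all $k$, in which case we say that $\A$ has \emph{measurement rank at most $R$}. Each $\A_k$ then occupies $O(NdR^2)$ numbers, and $\ip{\A_k}{\X}$ can be computed from the factors. For matrices this remedy works with $R=1$. Indeed, mixed-norm isometries were used in \cite{CZ,CCG} because they accommodate rank-one measurements.

\paragraph{Our goals and main results}
We study how far the framework of \cite{QZ} can be improved in this direction. The designer may choose any tensors $\A_k\in\T_R$, with any scaling and in any number. For the $\ell_2$ norm this freedom removes every obstruction, since reading all $d^N$ entries is an exact isometry with $R=1$. For the $\ell_1$ norm it does not.

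Our first two results concern the \emph{distortion} $\Delta_r(\A)$, the ratio of the largest to the smallest value of $\|\A(\X)\|_1$ over unit tensors in $\T_r$. Put $\omega_k=\E\chi_k/\sqrt k$. Theorem~\ref{thm:exact} shows that, as $d\to\infty$, the smallest distortion at measurement rank $R$ tends to
\[
\Big(\frac{\omega_{rR}}{\omega_R}\Big)^{N-1}=\exp\Big((N-1)\Big[\frac{1-1/r}{4R}+O(R^{-3})\Big]\Big),
\]
and that Gaussian tensor trains are optimal in this limit. Theorem~\ref{thm:small} covers every mode size, including $d=2$. For $r\ge4$ it gives a distortion of at least $(4/3)^{\lfloor cN/(R\log^9(2R))\rfloor}$. For such $r$, the measurement rank needed for \eqref{eq:rip} with a fixed $\delta<\sqrt{2/\pi}$ is therefore $N$ up to logarithmic factors.

The RIP is only a tool, and \eqref{eq:l1} might succeed without it. Our third result treats the estimator directly. For $r\ge2$ and every operator of measurement rank at most $R$, Theorem~\ref{thm:break} finds a fraction
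\[
O\Big(e^{-N/(120R)}+\frac{R^3\log(Nd)}{Nd}\Big)
\]
of the measurements whose corruption defeats \eqref{eq:l1}. Here the positions of the outliers may depend on the operator. Theorem~\ref{thm:achieve} gives one construction for each term: Gaussian tensor trains, and plain repetition of rank-one measurements. Table~\ref{tab} collects the consequences.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Measurement rank needed for each property when $m$ is unrestricted. The implied constants depend only on the target RIP constant or outlier fraction.}\label{tab}
\begin{tabular}{|c||c|c|c|}\hline
Property & Range & Necessary $R$ & Sufficient $R$\\ \hline\hline
$\ell_2/\ell_2$-RIP & all $d,r$ & $1$ & $1$\\ \hline
$\ell_1/\ell_2$-RIP & $d\ge N$, $r\ge2$ & $\Omega(N)$ & $O(N)$\\ \hline
$\ell_1/\ell_2$-RIP & $d\ge2$, $r\ge4$ & $\Omega(N/\log^9N)$ & $O(N)$\\ \hline
Adversarial outlier fraction $p_0<1/7$ & $d\ge2$, $r\ge2$ & $\Omega(\min\{N,(Nd)^{1/3}\})$ & $O(N)$\\ \hline
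\end{tabular}
\end{table}

\paragraph{Related works}
Gaussian tensor trains were introduced as random projections by Rakhshan and Rabusseau \cite{RR}. Cama\~no, Epperly, Meyer and Tropp \cite{CEMT} show that their fourth moments behave like Gaussian ones exactly when $R$ is at least of order $N$. Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF} prove subspace embedding and injection guarantees for a related sketch, with $R$ linear in $N$. These works identify the scale $R\asymp N$ for particular distributions. They concern the $\ell_2$ norm, where the error vanishes as $m\to\infty$ for every $R$. The negative results for rank-one measurements in \cite{MSW,SR} are likewise bounds on the number of measurements.

For product measurements, exponential factors in comparisons of $\ell_1$ and $\ell_2$ norms appear in work of Indyk and Szarek on tensorized embeddings \cite{IS} and of Lancien and Winter on local quantum measurements \cite{LW}. We know of no earlier lower bound that covers all operators of a given measurement rank $R>1$ and is independent of $m$.

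For dense Gaussian operators and large $m$, $\ell_1$ regression tolerates adversarially placed outliers up to the fraction $0.239\ldots$ \cite{DMT,KP}. The larger fraction $1/2$ in \cite[Lemma 1]{QZ} is proved for an outlier support that is independent of the operator.

Our proofs use several known ideas. These are the trace--rank argument behind the Welch bound \cite{Welch,Alon}, the recovery of a measure from its cosine transform by orthogonal expansion \cite{BL}, radial isotropic position \cite{Barthe,Forster,BCCT}, and the variance drop inequality \cite{MB}. We prove the versions that we need.

\medskip\noindent{\bf Notation}: All tensors are real, and $N,d\ge2$. We write $[K]=\{1,\dots,K\}$, and $|\cdot|$ is the Euclidean norm of a vector. The restriction of a vector or tensor $w$ to an index set $S$ is $w_S$, and $\A_S(\X)=\A(\X)_S$. The variable $\chi_k$ is the norm of a standard Gaussian vector in $\R^k$, so $\omega_1=\sqrt{2/\pi}$. Logarithms are natural, and $c,C$ are positive universal constants.

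\section{$\ell_1/\ell_2$-Restricted Isometry Property for Low-rank Measurement Tensors}

\subsection{Tensor train decomposition}
Let $\X^{\langle i\rangle}$ be the $d^i\times d^{N-i}$ unfolding of $\X$. Then $\X\in\T_r$ if and only if all these matrices have rank at most $r$ \cite{Ose}. We use the symbol $\T_r$ for tensors of any order. The following facts are immediate.
\begin{itemize}
\item $\T_r+\T_{r'}\subseteq\T_{r+r'}$, and an outer product of members of $\T_r$ lies in $\T_r$.
\item Contracting an initial or final segment of the modes of a member of $\T_R$ with any tensor gives a member of $\T_R$.
\end{itemize}
A \emph{Gaussian tensor train} with ranks $(r_1,\dots,r_{N-1})$ is a tensor of the form \eqref{eq:tt} whose factors have independent standard Gaussian entries, multiplied by $(r_1\cdots r_{N-1})^{-1/2}$. Its entries are uncorrelated and have variance one.

\subsection{Optimal distortion for large mode size}
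Write $\|\X\|_\A=\frac1m\|\A(\X)\|_1$, and define
\[
\Delta_r(\A)=\frac{\max\{\|\X\|_\A:\X\in\T_r,\ \|\X\|_F=1\}}{\min\{\|\X\|_\A:\X\in\T_r,\ \|\X\|_F=1\}},
\]
with the value $\infty$ if the denominator vanishes. After the best rescaling of $\A$, the smallest constant in \eqref{eq:rip} is $\delta=\sqrt{2/\pi}\,(\Delta_r-1)/(\Delta_r+1)$.

\begin{theorem}[Optimal $\ell_1/\ell_2$ distortion]\label{thm:exact}
Let $r,R\ge1$. Let $\Delta^\star$ be the infimum of $\Delta_r(\A)$ over all $m$ and all operators on $(\R^d)^{\otimes N}$ of measurement rank at most $R$. Then
\[
\omega_d^{\,N}\Big(\frac{\omega_{rR}}{\omega_R}\Big)^{N-1}\le\Delta^\star\le\Big(\frac{\omega_{rR}}{\omega_R}\Big)^{N-1}.
\]
If the $\A_k$ are independent Gaussian tensor trains with all ranks equal to $R$, then almost surely $\limsup_{m\to\infty}\Delta_r(\A)$ is at most the right-hand side.
\end{theorem}

Appendix~\ref{app:exact} contains the proof. By Lemma~\ref{lem:omega}, the two bounds differ by a factor of at most $e^{N/(4d)}$. As $d\to\infty$, the best RIP constant therefore tends to
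\[
\sqrt{2/\pi}\,\tanh\Big(\frac{N-1}{2}\log\frac{\omega_{rR}}{\omega_R}\Big).
\]
The same lemma gives, for $r\ge2$,
\begin{equation}\label{eq:simple}
\frac{N-1}{12R}-\frac N{4d}\le\log\Delta^\star\le\frac{N-1}{4R}.
\end{equation}

\subsection{Arbitrary mode size}
The lower bound in \eqref{eq:simple} is empty when $d$ is small compared with $R$, as it is for qubits. Merging modes would enlarge $d$, but a general tensor on the merged modes has large TT rank. We need test tensors of constant rank that detect an $R$-dimensional bottleneck within $O(\log(2R))$ modes. The next lemma supplies them. It is an analogue of the Welch bound for subspaces of $L_1$.

\begin{lemma}[Fluctuation of low-dimensional $L_1$ seminorms]\label{lem:welch}
For each $R\ge1$ there are an integer $\ell\le C\log(2R)$ and a symmetric probability distribution $\mu$ on the unit tensors of order $\ell$ in $\T_3$ with the following property. Let $w$ be an integrable random tensor of order $\ell$ with values in a fixed subspace of dimension at most $R$, and let $\varphi(x)=\E_w|\ip wx|$. Then
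\[
\E_{x\sim\mu}\varphi(x)\ge(1+\gamma)\Big(\E_{x\sim\mu}\sqrt{\varphi(x)}\Big)^2,\qquad \gamma=\frac{c}{R\log^8(2R)}.
\]
\end{lemma}

We prove this in Appendix~\ref{app:welch}. The fluctuations accumulate along the chain. After $O(R\log^9(2R))$ modes, the inner product of any member of $\T_R$ with a product of samples from $\mu$ has most of its $L_1$ mass on a rare event. Adding a fixed tensor to this product then nearly adds the two $L_1$ norms, whereas the Frobenius norms add in squares on average. Each such stretch of modes costs a constant factor.

\begin{theorem}[Distortion for every mode size]\label{thm:small}
Let $d\ge2$ and $r\ge4$. Every operator of measurement rank at most $R$, with any number of measurements, satisfies
\[
\Delta_r(\A)\ge(4/3)^{\lfloor cN/(R\log^9(2R))\rfloor}.
\]
\end{theorem}

See Appendix~\ref{app:small} for the proof. For a signal of rank $\bar r$, the projected method of \cite{QZ} is analyzed under the RIP at rank $2\bar r$, and the factorized method under the RIP at rank $(N+1)\bar r$. Theorem~\ref{thm:small} applies to the first hypothesis when $\bar r\ge2$ and to the second when $N\ge3$.

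Some condition on $r$ is needed. For $d=2$, the tensors
\[
\A_k(s_1,\dots,s_N)=\cos\Big(\frac{2\pi k}m+\frac\pi2\sum_j(s_j-1)\Big)
\]
lie in $\T_2$, and $\ip{\A_k}{x_1\otimes\cdots\otimes x_N}=\operatorname{Re}\big(e^{2\pi\mathrm ik/m}\prod_j(x_j(1)+\mathrm ix_j(2))\big)$. Hence $\Delta_1(\A)\to1$ as $m\to\infty$, uniformly in $N$.

\section{Outlier Tolerance of $\ell_1$ Recovery with Low-rank Measurement Tensors}

Define the \emph{breakdown point} $p_r(\A)$ as the smallest value of $|S|/m$ for which there are $\X^\star\in\T_r$ and $s$ supported in $S\subseteq[m]$ such that $\X^\star$ is not the unique solution of \eqref{eq:l1}. For such data, no sharpness inequality $f(\X)-f(\X^\star)\ge\alpha\|\X-\X^\star\|_F$ with $\alpha>0$ can hold on $\T_r$.

\subsection{A bound for every operator}

\begin{theorem}[Breakdown point]\label{thm:break}
Let $r\ge2$, and let $\A$ have measurement rank at most $R$ and any number of measurements. For every $n\in[N]$,
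\begin{equation}\label{eq:param}
p_r(\A)\le\max\Big\{\frac32e^{-n/(120R)},\ \frac{48R^2n}{Nd}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:break}
p_r(\A)\le\frac32e^{-N/(120R)}+\frac{6000R^3\log(Nd)}{Nd}.
\end{equation}
If $\A$ annihilates no nonzero tensor in $\T_2$, then these fractions of outliers can defeat the recovery of every $\X^\star\in\T_r$.
\end{theorem}

Appendix~\ref{app:break} gives the proof. The difficulty is that the $\A_k$ may be repeated, strongly correlated, or of very different sizes. We test them against a random product tensor whose factors have covariances adapted to $\A$. This makes the measurements behave, in variance, like at least $Nd/(2R^2n)$ independent samples. Each of them is a multiple of a product of $n$ independent $\chi_R$ variables, and this forces a few measurements to carry most of the $\ell_1$ mass.

Suppose that $p_r(\A)\ge p_0$ for a constant $p_0>0$, and put $n=\lceil120R\log(2/p_0)\rceil$. Either $n>N$, or the second term in \eqref{eq:param} is at least $p_0$. Thus $R=\Omega(\min\{N,(Nd)^{1/3}\})$.

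\subsection{Two constructions}

\begin{theorem}[Attainable breakdown points]\label{thm:achieve}
Let $r,R\ge1$. For arbitrarily large $m$ there exist
\begin{enumerate}
\item[(i)] operators of measurement rank at most $R$ with $p_r(\A)\ge\frac17e^{-N/(2R)}$;
\item[(ii)] operators of measurement rank one with $p_r(\A)\ge1/(4Ndr^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:achieve}. For fixed $r\ge2$ and $R$, it follows that \eqref{eq:break} is tight up to the constant in the exponent and a factor $O(\log(Nd))$. If $d$ is also fixed, no design improves on repetition by more than a factor $O(\log N)$.

\section{Conclusion}

Storing the measurement tensors in TT format limits the $\ell_1$ approach in a way that additional measurements cannot repair. For $r\ge4$, the $\ell_1/\ell_2$-RIP requires a measurement rank of order $N$, up to logarithms. As $d\to\infty$, Gaussian tensor trains have the optimal constant. For $r\ge2$ and $d\ge N^2$, measurement rank $\Theta(N)$ is also necessary and sufficient for tolerating a small constant fraction of adversarial outliers.

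Several questions remain. For small $d$, Theorem~\ref{thm:small} does not cover $r\in\{2,3\}$, and we have not optimized its logarithmic factor. For fixed $d$, our bounds place the rank needed for a constant breakdown point only between $N^{1/3}$ and $N$. Theorem~\ref{thm:break} makes no claim about randomly placed outliers or about estimators other than \eqref{eq:l1}.

\appendix

\section{Technical tools used in proofs}

\begin{lemma}\label{lem:omega}
For every integer $k\ge1$, $\ -\frac1{4k}\le\log\omega_k\le-\frac1{4k}+\frac1{24k^3}$.
\end{lemma}
\begin{proof}
We have $\omega_k=\sqrt{2/k}\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$ and the classical formula
\[
\log\omega_k=-\int_0^\infty e^{-2ku}\,\frac{\tanh u}{2u}\,du.
\]
Indeed, both sides tend to zero and satisfy the recurrence $a_k+a_{k+1}=\frac12\log\frac k{k+1}$. Now use $u-u^3/3\le\tanh u\le u$.
\end{proof}

The next lemma is a form of radial isotropic position \cite{Barthe,Forster}. The argument follows the treatment of simple Brascamp--Lieb data in \cite{BCCT}.

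\begin{lemma}\label{lem:position}
Let $L_1,\dots,L_m$ be linear maps on $\R^D$ of rank at most $K$. There are $D'\ge1$ and an injective linear map $B:\R^{D'}\to\R^D$ such that the orthogonal projections $P_k$ onto the row spaces of $L_kB$ satisfy $\frac1m\sum_kP_k\preceq\frac KDI$.
\end{lemma}
\begin{proof}
For a subspace $V$ put $\rho(V)=\frac1m\sum_k\dim L_k(V)$. Let $\lambda\le K/D$ be the minimum of $\rho(V)/\dim V$ over $V\ne0$, and choose a minimizer $V$ of smallest dimension $D'$. Then $\rho(V')>\lambda\dim V'$ for $0\ne V'\subsetneq V$. Identify $V$ with $\R^{D'}$, and let the columns of $U_k$ be a basis of the row space of $L_k|_V$. Consider
\[
\Phi(\Sigma)=\frac1m\sum_k\log\det(U_k^\top\Sigma U_k),\qquad \Sigma\succ0,\quad\det\Sigma=1,
\]
where an empty determinant is one.

We show that $\Phi$ attains its infimum. Take a minimizing sequence, with eigenvalues $\sigma_1\ge\dots\ge\sigma_{D'}$. Pass to a subsequence whose orthonormal eigenbases converge to $v_1,\dots,v_{D'}$. Put $V_j=\operatorname{span}(v_1,\dots,v_j)$ and $I_k=\{j:\dim L_k(V_j)>\dim L_k(V_{j-1})\}$. The square matrix $(U_k^\top v_j)_{j\in I_k}$ is invertible. By the Cauchy--Binet formula and summation by parts, eventually along the subsequence
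\[
\Phi(\Sigma)\ge\frac1m\sum_k\sum_{j\in I_k}\log\sigma_j-C'=\sum_{j<D'}\big(\rho(V_j)-\lambda j\big)\log\frac{\sigma_j}{\sigma_{j+1}}-C'
\]
for some finite $C'$. All the coefficients are positive. The eigenvalue ratios are therefore bounded, and a minimizer $\Sigma$ exists.

Take $B=\Sigma^{1/2}$, so that $P_k=BU_k(U_k^\top\Sigma U_k)^{-1}U_k^\top B$. Differentiating $\Phi(Be^{tH}B)$ at $t=0$ gives $\sum_k\tr(P_kH)=0$ for all symmetric traceless $H$. Thus $\frac1m\sum_kP_k$ is a multiple of the identity. Its trace is $\rho(V)=\lambda D'$.
\end{proof}

The following is a Gaussian version of the variance drop inequality \cite{MB}.

\begin{lemma}\label{lem:drop}
Let $z$ be a standard Gaussian vector, and let $P_1,\dots,P_m$ be orthogonal projections with $\frac1m\sum_kP_k\preceq\varepsilon I$. If each $h_k$ is a square-integrable function of $P_kz$, then $\Var(\frac1m\sum_kh_k)\le\frac\varepsilon m\sum_k\Var h_k$.
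\end{lemma}
\begin{proof}
Identify the Hermite component of $h_k$ of degree $j\ge1$ isometrically with a symmetric tensor $T_k$ of order $j$. Since $h_k$ depends only on $P_kz$, we have $(P_k\otimes I)T_k=T_k$, where $P_k$ acts on the first mode. For any unit tensor $T$, Cauchy--Schwarz gives
\[
\Big\langle T,\frac1m\sum_kT_k\Big\rangle^2\le\Big(\frac1m\sum_k\|(P_k\otimes I)T\|_F^2\Big)\Big(\frac1m\sum_k\|T_k\|_F^2\Big)\le\frac\varepsilon m\sum_k\|T_k\|_F^2 .
\]
Maximize over $T$ and sum over $j\ge1$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Y=W\xi_1\cdots\xi_n$, where $W\ge0$ and $\xi_1,\dots,\xi_n\sim\chi_R$ are all independent. If $e^{-n/(120R)}\le q<\P(Y>0)$, then there is $t>0$ with $\P(Y>t)=q$ and $\E[Y\mathbf 1_{\{Y\le t\}}]\le qt/4$.
\end{lemma}
\begin{proof}
Put $F(u)=\P(Y>u)$ for $u>0$, and $Q=\sum_i\xi_i^2$. Rescaling every $\xi_i$ by $e^a$ and comparing densities gives
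\[
F(ue^{-na})=\E\Big[\mathbf 1_{\{Y>u\}}\exp\big(-nRa+(1-e^{-2a})Q/2\big)\Big].
\]
Hence $F$ is differentiable, and $-nuF'(u)=\E[(Q-nR)\mathbf 1_{\{Y>u\}}]$. For $0<\lambda<1/2$,
\[
\log\E e^{\lambda(Q-nR)}=nR\big(-\lambda-\tfrac12\log(1-2\lambda)\big)\le\frac{nR\lambda^2}{1-2\lambda}.
\]
Jensen's inequality, applied conditionally on $\{Y>u\}$, now yields
\[
-\frac{uF'(u)}{F(u)}\le\frac{R\lambda}{1-2\lambda}+\frac{\log(1/F(u))}{\lambda n}.
\]
Take $\lambda=1/(12R)$. Each term on the right is at most $1/10$ whenever $F(u)\ge q$. By continuity there is $t>0$ with $F(t)=q$, and integration gives $F(u)\le q(t/u)^{1/5}$ for $u\le t$. Therefore $\E[Y\mathbf 1_{\{Y\le t\}}]=\int_0^t(F(u)-q)\,du\le qt/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{One bond.}
Let $B$ be a matrix of rank at most $R$, and let $g_a,h_a$ be independent standard Gaussian vectors. Put $e_t=\E|t^{-1/2}\sum_{a=1}^tg_a^\top Bh_a|$. We claim that
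\begin{equation}\label{eq:bond}
e_t\ge(\omega_{tR}/\omega_R)\,e_1 .
\end{equation}
By rotation invariance we may assume that $B$ is diagonal of size $R\times R$, padding with zeros if necessary. Write $g_a=\xi_a\theta_a$, where $\xi_a=|g_a|$ and $\theta_a$ is an independent uniform direction. Put $\xi^2=\sum_a\xi_a^2$. Integrating over the $h_a$ and using the concavity of the square root, we get
\[
e_t=\frac{\omega_1}{\sqrt t}\E\Big[\xi\Big(\sum_a\frac{\xi_a^2}{\xi^2}|B\theta_a|^2\Big)^{1/2}\Big]
\ge\frac{\omega_1}{\sqrt t}\E\Big[\xi\sum_a\frac{\xi_a^2}{\xi^2}|B\theta_a|\Big]
=\omega_1\sqrt R\,\omega_{tR}\E|B\theta_1| .
\]
Equality holds for $t=1$, which proves \eqref{eq:bond}.

\paragraph{Lower bound.}
For $0\le j\le N-1$, let $\X^{(j)}$ be a Gaussian tensor train whose first $j$ ranks are $r$ and whose other ranks are $1$. The factors of $\X^{(j-1)}$ and $\X^{(j)}$ have the same shapes except at positions $j$ and $j+1$. Couple all the other factors to be equal, and condition on them.

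The inner products of the two tensors with $\A_k$ then have the form $t^{-1/2}\sum_{a\le t}g_a^\top Bh_a$, with $t=1$ and $t=r$ respectively. Here $g_a$ and $h_a$ are the slices of factors $j$ and $j+1$ at bond index $a$. The matrix $B$ is the same in both cases. It is obtained by multiplying $\A_k^{\langle j\rangle}$ on the left and on the right by fixed matrices, so its rank is at most $R$. Applying \eqref{eq:bond} for all $j$ and $k$ gives
\[
\E\|\X^{(N-1)}\|_\A\ge(\omega_{rR}/\omega_R)^{N-1}\,\E\|\X^{(0)}\|_\A .
\]
Both tensors lie in $\T_r$. Moreover $\E\|\X^{(N-1)}\|_F\le d^{N/2}$ and $\E\|\X^{(0)}\|_F=\omega_d^Nd^{N/2}$. The lower bound follows.

\paragraph{Upper bound.}
Let $\G$ be a Gaussian tensor train with all ranks $R$, and fix a unit tensor $\X\in\T_r$. Contract $\G$ with $\X$ from left to right. Start with $V_0=\X$, viewed as a row. At step $i<N$, reshape $V_{i-1}$ into a matrix $W_i$ with $d^{N-i}$ columns, and set $V_i=R^{-1/2}G_i^\top W_i$. Here $G_i$ is the $i$th factor of $\G$, arranged as a matrix with $R$ columns.

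The rows of $W_i$ lie in the row space of $\X^{\langle i\rangle}$, so $W_i$ has rank at most $r$. Conditionally on the earlier factors, $\|V_i\|_F/\|V_{i-1}\|_F$ has the law of
\[
\Big(\frac1R\sum_{a=1}^r\lambda_a\xi_a^2\Big)^{1/2},
\]
where the $\xi_a\sim\chi_R$ are independent and $\lambda$ is a probability vector. The expectation is a concave symmetric function of $\lambda$. It therefore lies between its value $\omega_R$ at a vertex and its value $\omega_{rR}$ at the center. The last factor contributes $\omega_1$. Hence
\begin{equation}\label{eq:gauss}
\omega_1\omega_R^{N-1}\le\E|\ip\G\X|\le\omega_1\omega_{rR}^{N-1}.
\end{equation}
Let the $\A_k$ be independent copies of $\G$. By the uniform law of large numbers on the compact unit sphere, $\|\X\|_\A\to\E|\ip\G\X|$ uniformly and almost surely. This proves the remaining claims. \qed

\section{Proof of Lemma~\ref{lem:welch}}\label{app:welch}

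We use only two values of each index, and restrict $w$ to the corresponding entries. Let $\ell\ge5$ be the smallest integer such that
\[
D:=2^\ell\ge1200Rn^3,\qquad n:=\ell+2 .
\]
Then $n\le C\log(2R)$. For $u\in\{1,2\}^\ell$, let $B(u)$ be the Hamming ball of radius one about $u$. It has $\ell+1\le D/4$ elements. Call a pair $(u,v)$ \emph{admissible} if $v\notin B(u)$, and for such a pair put $S=B(u)\cup\{v\}$, so that $|S|=n$.

To sample from $\mu$, choose a uniform admissible pair and then a uniform unit vector $\theta\in\R^S$. Every unfolding of a tensor supported on $B(u)$ is supported on one row and one column. Hence $\theta\in\T_3$.

We may assume $\E_\mu\sqrt\varphi>0$, and rescale so that $\E_\mu\sqrt\varphi=1$. Put $h=\E_\mu(\sqrt\varphi-1)^2=\E_\mu\varphi-1$. It suffices to prove
\begin{equation}\label{eq:goal}
h\ge\frac1{2304\,R\,n^{15/2}} .
\end{equation}
We may also assume $h\le192^{-2}n^{-5/2}$, since otherwise \eqref{eq:goal} holds. We will construct a matrix of rank at most $R$ whose diagonal is large and whose other entries are controlled by $h$.

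\paragraph{Step 1: moments.}
Fix an admissible pair. Let $g$ be standard Gaussian in $\R^S$, and put
\[
\epsilon_{uv}^2=\E_g(\varphi(g)-|g|)^2=n\,\E_\theta(\varphi(\theta)-1)^2 .
\]
Let $z=w_S/|w_S|$, taken to be any unit vector if $w_S=0$. Let $\beta=1/\E|\theta_u|$, so that $\sqrt n\le\beta\le\sqrt{\pi n/2}$. Then
\begin{equation}\label{eq:cosine}
\varphi(g)-|g|=\E_w\big[|w_S|\,|\ip zg|\big]-\beta\,\E_\theta|\ip\theta g| .
\end{equation}
Define the Hermite polynomials by $e^{\ip tg-|t|^2/2}=\sum_\alpha H_\alpha(g)t^\alpha/\alpha!$, so that $\E H_\alpha^2=\alpha!$. For a unit vector $a$ and a multi-index with $|\alpha|=2j\ge2$,
\[
\E_g\big[H_\alpha(g)|\ip ag|\big]=(-1)^{j-1}\omega_1(2j-3)!!\,a^\alpha ,
\]
where $(-1)!!=1$. To see this, note that $\E[e^{\ip tg-|t|^2/2}|\ip ag|]=\psi(\ip at)$, where $\psi(b)=\E|g_u+b|$ and $\psi''(b)=\omega_1e^{-b^2/2}$.

Multiply \eqref{eq:cosine} by $H_\alpha(g)$, take expectations, and apply Cauchy--Schwarz. Since $\sqrt{\alpha!}\le\sqrt{(2j)!}\le(2j)^{3/2}(2j-3)!!$, we obtain
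\begin{equation}\label{eq:moments}
\big|\E_w[|w_S|z^\alpha]-\beta\,\E\theta^\alpha\big|\le4j^{3/2}\epsilon_{uv}\qquad(|\alpha|=2j\ge2).
\end{equation}

\paragraph{Step 2: a matrix of low rank.}
For all $u,v\in\{1,2\}^\ell$, define
\[
M(u,v)=\E_w\Big[\frac{w(u)}{|w_{B(u)}|}\,w(v)\Big],
\]
with $0/0=0$. Each row of $M$ is an average of scalar multiples of $w$, so $M$ has rank at most $R$. For an admissible pair, \eqref{eq:moments} gives
\begin{equation}\label{eq:diag}
M(u,u)\ge\E[|w_S|z_u^2]\ge\beta/n-4\epsilon_{uv}\ge n^{-1/2}-4\epsilon_{uv}.
\end{equation}
For the same pair, $M(u,v)=\E[|w_S|z_uz_v(1-z_v^2)^{-1/2}]$. Write $(1-t)^{-1/2}=\sum_ja_jt^j$, where $1=a_0\ge a_1\ge\dots\ge0$, and let $J=\lfloor n/2\rfloor$. The tail of this series from index $J$ is at most $t^J(1-t)^{-1/2}$ for $0\le t<1$. Since $z_u^2\le1-z_v^2$,
\[
\Big|\frac{z_uz_v}{\sqrt{1-z_v^2}}-\sum_{j<J}a_jz_uz_v^{2j+1}\Big|\le z_v^{2J}.
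\]
By our convention this also holds when $|z_v|=1$. For the uniform direction,
\[
\E\theta_u\theta_v^{2j+1}=0,\qquad \E\theta_v^{2J}=\prod_{i=0}^{J-1}\frac{2i+1}{2i+n}\le2^{-J}.
\]
Applying \eqref{eq:moments} to these $J+1$ monomials yields
\begin{equation}\label{eq:off}
|M(u,v)|\le4(J+1)J^{3/2}\epsilon_{uv}+\beta2^{-J}\le2n^{5/2}\epsilon_{uv}+\sqrt{n/D}.
\end{equation}

\paragraph{Step 3: removing large coordinates.}
Put $b_u=\E|w_{B(u)}|$. For each admissible pair, $b_u\le\E|w_S|=\beta\,\E_\theta\varphi(\theta)$. The index $u$ is uniform under $\mu$, so the average of $b_u$ is at most $\beta(1+h)\le3\sqrt n$. Thus the set $G=\{u:b_u\le12\sqrt n\}$ has at least $3D/4$ elements.

For an admissible pair in $G\times G$ we have $\varphi(\theta)\le b_u+b_v\le24\sqrt n$. Hence $(\varphi(\theta)-1)^2\le36\sqrt n(\sqrt{\varphi(\theta)}-1)^2$. Writing $\sum'$ for the sum over these pairs, we get
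\begin{equation}\label{eq:eps}
\sum\nolimits'\epsilon_{uv}^2\le36n^{3/2}D^2h,\qquad\sum\nolimits'\epsilon_{uv}\le6n^{3/4}D^2\sqrt h .
\end{equation}

\paragraph{Step 4: trace and rank.}
Let $M_G$ be the principal submatrix on $G$. Each $u\in G$ has at least $D/2$ admissible partners in $G$. Average \eqref{eq:diag} over these partners and sum over $u$. By \eqref{eq:eps} and the assumed bound on $h$,
\[
\tr M_G\ge D\Big(\frac3{4\sqrt n}-48n^{3/4}\sqrt h\Big)\ge\frac D{2\sqrt n}.
\]
At most $nD$ pairs in $G\times G$ are not admissible, and each satisfies $|M(u,v)|\le\E|w(v)|\le12\sqrt n$. Together with \eqref{eq:off} and \eqref{eq:eps}, this gives
\[
\|M_G\|_F^2\le288n^{13/2}D^2h+146n^2D .
\]
Every square matrix of rank at most $R$ satisfies $(\tr M)^2\le R\|M\|_F^2$. Therefore
\[
\frac1{4n}\le288Rn^{13/2}h+\frac{146Rn^2}D\le288Rn^{13/2}h+\frac1{8n},
\]
which is \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

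Take $\ell,\mu,\gamma$ from Lemma~\ref{lem:welch}. Let $L$ be the smallest integer with $(1+\gamma)^L\ge100$, so that $L\ell\le CR\log^9(2R)$. Let $x_1,\dots,x_L$ be independent samples from $\mu$, and put $\X=x_1\otimes\cdots\otimes x_L$. This is a symmetrically distributed unit tensor in $\T_3$.

\paragraph{Accumulating the fluctuations.}
Fix $\B\in\T_R$ of order $L\ell$. Put $Z=\ip\B\X$, and consider the martingale $M_j=\E[\,|Z|\mid x_1,\dots,x_j]$. Given $x_1,\dots,x_{j-1}$, we have $M_j=\E_w|\ip w{x_j}|$. Here $w$ is the contraction of $\B$ with these fixed tensors and with the random tensors $x_{j+1},\dots,x_L$. For $j<L$, it lies in the column space of an unfolding of a fixed member of $\T_R$. For $j=L$ it is deterministic. In both cases Lemma~\ref{lem:welch} gives
\[
\E\big[\sqrt{M_j}\mid x_1,\dots,x_{j-1}\big]\le(1+\gamma)^{-1/2}\sqrt{M_{j-1}} .
\]
Iterating, we find $\E\sqrt{|Z|}\le\frac1{10}\sqrt{\E|Z|}$.

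\paragraph{One stretch of modes.}
For any real $b$, the symmetry of $Z$ gives
\[
\E|Z+b|=\E\max(|Z|,|b|)\ge\E|Z|+|b|-\sqrt{|b|}\,\E\sqrt{|Z|}\ge\tfrac{19}{20}\big(\E|Z|+|b|\big).
\]
Let $\mathcal E$ be a fixed coordinate tensor of order $L\ell$. Put $\Y=(\X+\mathcal E)/\sqrt2$. Let $\Y'$ equal $\X$ or $\mathcal E$ according to an independent fair coin. Both tensors lie in $\T_4$, and $\E\|\Y\|_F^2=\|\Y'\|_F^2=1$. Since $\frac{19}{20}\sqrt2>\frac43$, the last display shows that
\begin{equation}\label{eq:stretch}
\E|\ip\B\Y|\ge\tfrac43\,\E|\ip\B{\Y'}|\qquad\text{for every }\B\in\T_R\text{ of order }L\ell .
\end{equation}

\paragraph{The whole chain.}
Let $K=\lfloor N/(L\ell)\rfloor$. Let $\mathcal U$ be the outer product of $K$ independent copies of $\Y$ and a coordinate tensor on the remaining modes. Define $\mathcal U'$ in the same way from $\Y'$. Replace the copies of $\Y'$ by copies of $\Y$ one at a time. Contracting $\A_k$ with all the other factors leaves a member of $\T_R$, so \eqref{eq:stretch} applies conditionally at each replacement. Thus
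\[
\E\|\mathcal U\|_\A\ge(4/3)^K\,\E\|\mathcal U'\|_\A .
\]
Both tensors lie in $\T_4\subseteq\T_r$, with $\E\|\mathcal U\|_F\le1$ and $\|\mathcal U'\|_F=1$. Hence $\Delta_r(\A)\ge(4/3)^K$. \qed

\section{Proof of Theorem~\ref{thm:break}}\label{app:break}

Let $\ell=\lfloor N/n\rfloor$. Let $V$ be the space of order-$\ell$ tensors supported on the index strings that differ from $(1,\dots,1)$ in at most one position. As in Appendix~\ref{app:welch}, $V\subseteq\T_2$. Its dimension is
\[
D=1+\ell(d-1)\ge\frac{(\ell+1)d}2\ge\frac{Nd}{2n}.
\]
Put $q=\max\{e^{-n/(120R)},16R^2/D\}$. We will find a nonzero $\X\in\T_2$ and a set $S\subseteq[m]$ such that
\begin{equation}\label{eq:heavy}
|S|\le\tfrac32qm,\qquad\|\A_S(\X)\|_1\ge\|\A_{S^c}(\X)\|_1,
\end{equation}
where the second inequality is strict unless $\A(\X)=0$.

\paragraph{A random tensor adapted to the operator.}
For $x_1,\dots,x_n\in V$, let $\X=x_1\otimes\cdots\otimes x_n\otimes\mathcal E$, where $\mathcal E$ is a fixed coordinate tensor on the remaining modes. Then $\X\in\T_2$. Contracting the factors of $\A_k$ block by block gives
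\[
Z_k:=\ip{\A_k}\X=L_{k,1}(x_1)L_{k,2}(x_2)\cdots L_{k,n}(x_n).
\]
Each $L_{k,i}$ is a linear map from $V$ to matrices with at most $R$ rows and $R$ columns. As a linear map, it has rank at most $R^2$.

For each $i$, apply Lemma~\ref{lem:position} to $L_{1,i},\dots,L_{m,i}$. This gives an injective map $B_i$ and projections $P_{k,i}$. Set $x_i=B_iz_i$, with independent standard Gaussian vectors $z_i$. Then $\X\ne0$ almost surely. Moreover, $Z_k$ is a function of $P_kz$, where $z=(z_1,\dots,z_n)$ and $P_k=\bigoplus_iP_{k,i}$, and
\begin{equation}\label{eq:iso}
\frac1m\sum_kP_k\preceq\frac{R^2}DI\preceq\frac q{16}I .
\end{equation}

\paragraph{The law of a measurement.}
Fix $k$. For a row vector $a$, the vector $aL_{k,i}(x_i)$ is centered Gaussian in dimension at most $R$. It has the law of $g_i^\top C_i(a)$, where $g_i$ is standard Gaussian in $\R^R$ and $C_i(a)$ is the square root of its covariance, padded with zero rows. So $Z_k$ has the law of $a_n$ in the recursion
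\[
a_0=1,\qquad a_i=g_i^\top C_i(a_{i-1}),
\]
with independent $g_i$. Write $g_i=\xi_i\theta_i$ in polar coordinates. Since $C_i(ta)=tC_i(a)$ for $t\ge0$, the variable $a_n$ equals $\xi_1\cdots\xi_n$ times a function of $\theta_1,\dots,\theta_n$.

Now choose $k$ uniformly from $[m]$, independently of $z$, and put $Y=|Z_k|$. By the preceding paragraph, $Y$ has a law of the form considered in Lemma~\ref{lem:tail}.

\paragraph{Finding the set.}
If $\P(Y>0)\le q$, then some realization with $\X\ne0$ has at most $qm$ nonzero measurements. Their indices form a set $S$ satisfying \eqref{eq:heavy}.

Otherwise take $t$ from Lemma~\ref{lem:tail}, and put $S=\{k:|Z_k|>t\}$. Then $\E|S|/m=q$. By \eqref{eq:iso} and Lemma~\ref{lem:drop}, $\Var(|S|/m)\le q^2/16$. Chebyshev's inequality shows that
\[
q/2\le|S|/m\le3q/2
\]
with probability at least $3/4$. Lemma~\ref{lem:tail} and Markov's inequality show that $\|\A_{S^c}(\X)\|_1\le mqt/2$ with probability at least $1/2$. When both events occur,
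\[
\|\A_S(\X)\|_1>t|S|\ge mqt/2\ge\|\A_{S^c}(\X)\|_1 .
\]
This proves \eqref{eq:heavy}.

\paragraph{Failure of recovery.}
Take $\X^\star=\X$ and $s=-\A_S(\X)$, extended by zero outside $S$. Then \eqref{eq:heavy} says that $f(0)\le f(\X^\star)$. Hence $p_r(\A)\le3q/2$, which gives \eqref{eq:param}. The choice $n=\min\{N,\lceil120R\log(Nd)\rceil\}\le121R\log(Nd)$ gives \eqref{eq:break}.

Finally, suppose that $\A(\X)\ne0$. For any $\X^\star\in\T_r$, take $s=\tau\A_S(\X)$ with $\tau>0$. Then
\[
m\big(f(\tau\X)-f(\X^\star)\big)\le\|\A(\X^\star)\|_1-\tau\big(\|\A_S(\X)\|_1-\|\A_{S^c}(\X)\|_1\big),
\]
which is negative for large $\tau$. \qed

\section{Proof of Theorem~\ref{thm:achieve}}\label{app:achieve}

Suppose that recovery fails for outliers supported in $S$. By the triangle inequality, some nonzero $\X\in\T_r-\T_r\subseteq\T_{2r}$ satisfies
\begin{equation}\label{eq:half}
\|\A_S(\X)\|_1\ge\tfrac12\|\A(\X)\|_1 .
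\end{equation}

(i) Use independent Gaussian tensor trains with all ranks $R$. As $m\to\infty$, uniformly over unit $\X\in\T_{2r}$, we have $\frac1m|\A(\X)|^2\to1$ and $\|\X\|_\A\to\E|\ip\G\X|$. By \eqref{eq:half}, Cauchy--Schwarz and \eqref{eq:gauss},
\[
\frac{|S|}m\ge\frac{\|\X\|_\A^2}{4|\A(\X)|^2/m}\ge(1-o(1))\frac{\omega_R^{2(N-1)}}{2\pi}.
\]
By Lemma~\ref{lem:omega}, this exceeds $\frac17e^{-N/(2R)}$ for all large $m$.

(ii) Put $m_0=2Ndr^2$. The set $\T_r-\T_r$ is a polynomial image of $\R^{m_0}$, so its complex Zariski closure is a cone of dimension at most $m_0$. A generic real rank-one functional is nonzero at any finitely many prescribed nonzero tensors. It therefore vanishes identically on no positive-dimensional component of this cone, and intersecting with its kernel lowers the dimension. After $m_0$ such steps only the origin remains. This gives $m_0$ rank-one measurements that are injective on $\T_r$.

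Repeat each of them $K$ times, so that $m=Km_0$. For nonzero $\X\in\T_r-\T_r$ we then have $\|\A(\X)\|_1\ge K\|\A(\X)\|_\infty>0$. Thus \eqref{eq:half} forces $|S|\ge K/2$, that is, $|S|/m\ge1/(4Ndr^2)$. \qed

\begin{thebibliography}{99}
\bibitem{QZ} Z.~Qin and Z.~Zhu. Robust low-rank tensor train recovery. arXiv:2410.15224, 2024.
\bibitem{Ose} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{CZ} T.~T. Cai and A.~Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.} 43, 2015.
\bibitem{CCG} Y.~Chen, Y.~Chi and A.~J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{RR} B.~T. Rakhshan and G.~Rabusseau. Tensorized random projections. AISTATS, 2020. arXiv:2003.05101.
\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer and J.~A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
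\bibitem{CDF} P.~Cazeaux, M.-S. Dupuy and R.~Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
\bibitem{MSW} R.~A. Meyer, W.~Swartworth and D.~P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. ICML, 2025.
\bibitem{SR} S.~Suryanarayanan and E.~Rebrova. On trimming tensor-structured measurements and efficient low-rank tensor recovery. arXiv:2502.02843, 2025.
\bibitem{IS} P.~Indyk and S.~Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. APPROX--RANDOM, 2010.
\bibitem{LW} C.~Lancien and A.~Winter. Distinguishing multi-partite states by local measurements. \emph{Comm. Math. Phys.} 323, 2013.
\bibitem{DMT} C.~Dwork, F.~McSherry and K.~Talwar. The price of privacy and the limits of LP decoding. STOC, 2007.
\bibitem{KP} S.~Karmalkar and E.~Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.
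\bibitem{Welch} L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 1974.
\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem{BL} J.~Bourgain and J.~Lindenstrauss. Projection bodies. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{Barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ and T.~Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17, 2008.
\bibitem{MB} M.~Madiman and A.~Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53, 2007.
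\end{thebibliography}

\end{document}
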